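# Label-Aware Nyström Landmarks Match Gaussian Random Features for Nonnegative Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Refined Nyström methods use the labels to choose their landmarks. We bound the number of such landmarks that a given problem needs by comparing them with a Gaussian random projection of the kernel feature space. Take any kernel, training set, nonnegative convex loss and ridge parameter $\lambda\ge0$. Let $\eta$ be at least the optimal regularized objective, and suppose that $m$ Gaussian features bring the training loss below $\eta$ with probability at least $1/2$. We prove that some $O(m/\varepsilon^2)$ training points span a predictor with regularized objective at most $(1+\varepsilon)\eta$. The constant is universal, and the bound is optimal up to a factor $\log(1/\varepsilon)$. For the hinge loss with $\kappa(x,x)\le1$ and $0<\lambda\le1$, a randomized algorithm reaches the same objective after reading $O(m\varepsilon^{-4}\log^2\frac{4}{\lambda\varepsilon})$ kernel columns. Finally, suppose the labels are the signs of a Gaussian process whose covariance is the kernel. Then, with high probability, the numbers of landmarks and of Gaussian features needed to separate the data agree within a factor $O(\log n)$.

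---

A kernel machine trained on $n$ examples involves an $n\times n$ matrix and may keep most of the examples for prediction. The Nyström method (Williams and Seeger, 2001) lowers both costs by restricting the predictor to the span of a few training points, called landmarks. Gaussian random projection instead replaces the feature space by $m$ random coordinates. Its behavior on each individual data set is governed by a sharp geometric theory, but for a general kernel its features are computed from the whole kernel matrix. A landmark costs only one column.

Li et al. (2016), following Hsieh et al. (2014), proposed to narrow the gap between the Nyström SVM and the exact SVM by choosing landmarks from a preliminary dual solution. They bound the error of that solution under sparsity, restricted eigenvalue and incoherence conditions. They also point out that the theory of random projection (Yang et al., 2015) does not transfer, because the Nyström map is not a Johnson–Lindenstrauss (JL) transform. This leaves open what label-aware landmarks can achieve without such conditions.

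We show that, in training objective, they achieve whatever Gaussian projection achieves, problem by problem. The landmarks need not preserve the kernel matrix, and the comparison involves neither $n$, the margin, the spectrum nor the number of support vectors.

Our contributions are: (i) for every nonnegative convex loss, $O(m/\varepsilon^2)$ landmarks match $m$ Gaussian features within a factor $1+\varepsilon$ (Theorem 1); (ii) for the hinge loss and a bounded kernel, an algorithm finds such a predictor from $O(m/\varepsilon^4)$ columns, up to logarithms of $1/(\lambda\varepsilon)$ (Theorem 2); and (iii) the first bound is nearly optimal in the worst case and for Gaussian process labels, and it fails for landmarks chosen without labels (Theorem 3).

## Related Work

We review bounds on the number of landmarks, the theory of random projection, and the sources of our techniques.

Label-blind sampling is analyzed through the effective dimension $d_\alpha=\operatorname{tr}K(K+n\alpha I)^{-1}$ of the kernel matrix $K$ (Bach, 2013; Alaoui and Mahoney, 2015). For convex Lipschitz losses, Della Vecchia et al. (2020) obtain an additional risk of order $\sqrt\alpha\|w_*\|$ from about $d_\alpha\log n$ landmarks. The label-aware guarantees that we know of depend on the margin $\gamma$ or on the norm of the predictor. For example, $O(1/(\gamma^2\varepsilon))$ points approximate the maximum margin (Clarkson, 2010; see also Cotter et al., 2013). Other supervised selection rules are due to Bach and Jordan (2005) and Al et al. (2018).

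Yang et al. (2012) compare the Nyström method with random Fourier features under an eigengap. Balcan et al. (2006) relate both kinds of approximation to the margin. The dimension at which a Gaussian projection preserves separability is given by a squared Gaussian width (Gordon, 1988; Amelunxen et al., 2014; Bandeira et al., 2014). We know of no earlier bound on the number of landmarks in terms of this dimension.

The combination of rank and margin in Lemma 3 resembles the margin-adapted dimension of Sabato et al. (2010). Lemma 5 combines the maximal volume principle (Goreinov and Tyrtyshnikov, 2001; Osinsky and Zamarashkin, 2018) with a standard greedy step. Centroids of version spaces underlie Bayes point machines and cutting-plane compression (Herbrich et al., 2001; Gilad-Bachrach et al., 2004; Louche and Ralaivola, 2015). Our algorithm is a form of continuous exponential weights (Hazan et al., 2007), analyzed with a Gaussian comparator as in Kakade and Ng (2004).

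## The Problem and Proposed Algorithm

### Preliminaries and Motivation

Let $(x_i,y_i)$, $i\in[n]$, be the training examples and $\kappa$ a positive semidefinite kernel. Put $\phi_i=\kappa(x_i,\cdot)$ and identify $H=\operatorname{span}\{\phi_i\}$ with $\mathbb R^N$. Each example has a convex loss $\ell_i:\mathbb R\to[0,\infty)$, such as the hinge loss $\ell_i(z)=(1-y_iz)_+$. For $\lambda\ge0$ define
$$\mathcal L(w)=\frac1n\sum_{i=1}^n\ell_i(\langle w,\phi_i\rangle),\qquad \Phi(w)=\mathcal L(w)+\frac\lambda2\|w\|^2,\qquad\Phi_*=\inf_H\Phi .$$
When $\lambda>0$, the minimizer is denoted $w_*$. For $S\subseteq[n]$, let $H_S=\operatorname{span}\{\phi_i:i\in S\}$ and let $P_S$ project onto it. The Nyström machine with landmarks $S$ has objective $\Phi_S=\inf_{H_S}\Phi$.

Let $G\in\mathbb R^{N\times m}$ have independent standard normal entries, and let $g$ denote a standard Gaussian vector. Gaussian projection uses the features $G^\top\phi_i/\sqrt m$, so its predictors are the vectors $Ga$ with $a\in\mathbb R^m$.

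**Definition.** We say that *$m$ features reach $\eta$* if $\Pr\big(\inf_a\mathcal L(Ga)<\eta\big)\ge1/2$.

The definition charges no penalty to the projected predictor, whereas the Nyström predictor will pay the full penalty. Throughout, $k=160m$, $\varepsilon\in(0,1]$, and $C$ denotes universal constants.

### A Refined Nyström Algorithm

The algorithm is for the hinge loss with $\kappa(x,x)\le1$ and $0<\lambda\le1$. It samples each landmark in proportion to its current loss, and it predicts with a posterior mean. Its inputs are $m$ and $\varepsilon$. Set
$$\Lambda=\ln\frac4{\lambda\varepsilon},\qquad\theta=\frac{\varepsilon}{120000},\qquad T=\Big\lceil \frac{Cm\Lambda}{\varepsilon^4}\Big\rceil .$$
We make one run for each scale
$$\sigma=2^{-j}\,\frac{\varepsilon\sqrt{2/\lambda}}{24\sqrt{k\Lambda}},\qquad 0\le j\le\Big\lceil\log_2\frac{\sqrt{2/\lambda}}{\varepsilon\lambda}\Big\rceil .$$
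A run starts from $S=\emptyset$ and $\mu_1=\mathcal N(0,\sigma^2I)$, and repeats the following for $t=1,\dots,T$.

1. Estimate the mean of $\mu_t$ by $c_t\in H_S$, the average of $\lceil100T^2/\theta^2\rceil$ samples from the marginal of $\mu_t$ on $H_S$. Let $u_t=c_t/\|c_t\|$, with $u_t=0$ if $c_t=0$.
2. Define $\psi_0(w)=\frac\lambda2\langle w,u_t\rangle^2+\varepsilon\lambda$, and $\psi_i(w)=\frac1n\big(\ell_i(\langle w,\phi_i\rangle)+\varepsilon\lambda\big)$ for $i\in[n]$.
3. Draw $i\in\{0,\dots,n\}$ with probability proportional to $\psi_i(c_t)$. If $i\ge1$, add $i$ to $S$ and read column $i$ of $K$.
4. Put $Z_t=\psi_i/\psi_i(c_t)$ and $\mu_{t+1}\propto e^{-\theta Z_t}\mu_t$.

The output is the $c_t$ with the smallest objective over all runs. Every $Z_t$ depends on $w$ only through $P_Sw$. Hence $\mu_t$ is the product of a log-concave law on $H_S$ and a centered Gaussian on $H_S^\perp$. Its mean lies in $H_S$, and only landmark columns are needed.

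### A Theoretical Analysis

We develop the argument through five lemmas and then state the main results. Proofs not given here are in the supplement. If $\mathcal L(0)<\eta$, the zero predictor already suffices, so we first assume
$$m\text{ features reach }\eta,\qquad\mathcal L(0)\ge\eta .\tag{1}$$
Success of the projection means that a typical Gaussian vector is close to the cone of good predictors.

**Lemma 1.** *Assume (1), and let $W=\{w:\mathcal L(w)<\eta\}$ and $V=\bigcup_{t>0}tW$. Then $\mathbb E\operatorname{dist}^2(g,V)\le6m$.*

This cone may have arbitrarily small Gaussian measure. Nevertheless, conditioning on it shrinks the Gaussian substantially in only a few directions.

**Lemma 2.** *Let $V$ be a nonempty open convex cone and $\Delta=\mathbb E\operatorname{dist}^2(g,V)$. Let $c$ and $\Sigma$ be the mean and covariance of $g$ conditioned on $g\in V$. Then $\Sigma\preceq I$ and*
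$$\operatorname{tr}(I-\Sigma)=\|c\|^2\le20\Delta .$$

The remaining variance yields a predictor that tolerates perturbations at every example. For a subspace $U$, write $d_i=\operatorname{dist}(\phi_i,U)$.

**Lemma 3.** *Assume (1). There are $w_0\ne0$ and $U$ with $\dim U\le2k$ such that, with $f_i=\langle w_0,\phi_i\rangle$ and $r_i=\|w_0\|d_i/(12\sqrt k)$,*
$$\frac1n\sum_i\frac{\ell_i(f_i+r_i)+\ell_i(f_i-r_i)}2<\eta .$$

The norm of $w_0$ is uncontrolled. We bring in the penalty by mixing $w_0$ with the exact solution.

**Lemma 4.** *Assume (1) and $\eta\ge\Phi_*$. There are $w_1$, $R>0$ and $U$ with $\dim U\le2k$, $\lambda R^2\le2\eta$ and $\|w_1\|\le3R$ such that, for $\rho=\varepsilon R/(12\sqrt k)$,*
$$\frac1n\sum_i\max_{|e|\le\rho d_i}\ell_i(\langle w_1,\phi_i\rangle+e)+\frac\lambda2\|w_1\|^2\le(1+7\varepsilon)\eta .\tag{2}$$

Landmarks can meet all of these tolerances at once.

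**Lemma 5.** *Let $D\ge1$ be an integer, $\dim U\le D$, $w\in H$ and $\rho>0$. There is $S$ with $|S|\le2D+4\|w\|^2/\rho^2$ such that $|\langle w-P_Sw,\phi_i\rangle|\le\rho d_i$ for all $i$.*

Apply Lemma 5 to $w_1$. It gives $|S|\le4k+5184k/\varepsilon^2$. Since $\|P_Sw_1\|\le\|w_1\|$, inequality (2) gives $\Phi(P_Sw_1)\le(1+7\varepsilon)\eta$. Replacing $\varepsilon$ by $\varepsilon/7$ proves the main theorem.

**Theorem 1.** *For any kernel, training set, nonnegative convex losses and $\lambda\ge0$, suppose that $m$ features reach some $\eta\ge\Phi_*$. Then for every $\varepsilon\in(0,1]$ there is $S\subseteq[n]$ with*
$$|S|\le Cm/\varepsilon^2,\qquad\Phi_S\le(1+\varepsilon)\eta .$$

**Corollary 1.** *In the same setting, each of the following holds with $|S|\le Cm/\varepsilon^2$.*

*(a) If $m$ features reach $\Phi_*$, then $\Phi_S\le(1+\varepsilon)\Phi_*$.*

*(b) If the projected objective $\inf_b\big[\mathcal L(Gb/\sqrt m)+\frac\lambda2\|b\|^2\big]$ is below $\eta$ with probability at least $1/2$, then $\Phi_S\le(1+\varepsilon)\eta$.*

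*(c) If the projected examples are strictly separable through the origin with probability at least $1/2$, then $H_S$ contains a classifier whose margin is at least $1-\varepsilon$ times the maximum margin in $H$.*

Lemma 4 also supplies the comparator for the algorithm.

**Theorem 2.** *Consider the hinge loss with $\kappa(x,x)\le1$ and $0<\lambda\le1$, and suppose that $m$ features reach some $\eta\ge\Phi_*$. With probability at least $0.9$, the algorithm returns $w$ with $\Phi(w)\le(1+33\varepsilon)\eta$. The output uses $O(m\Lambda/\varepsilon^4)$ landmarks. The algorithm reads $O(m\Lambda^2/\varepsilon^4)$ columns and performs $n\cdot\operatorname{poly}(m,\Lambda,1/\varepsilon)$ arithmetic operations.*

**Remark:** For constant $\varepsilon$, Theorem 1 recovers an effective dimension bound. Suppose $w\in U$ and $\dim U=p\le m-2$, and let $a$ be the least-norm solution of $P_UGa=w$. The inverse Wishart mean and the independence of $P_UG$ and $P_{U^\perp}G$ give
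$$\mathbb E\|a\|^2=\frac{\|w\|^2}{m-p-1},\qquad\langle Ga-w,\phi_i\rangle\mid a\ \sim\ \mathcal N(0,\|a\|^2d_i^2).\tag{3}$$
Let the losses be 1-Lipschitz, $\lambda>0$ and $w_*\ne0$. Fix $\tau>0$ and put $\alpha=\tau^2/\|w_*\|^2$. Let $U$ be spanned by $w_*$ and the eigenvectors of $\frac1n\sum_i\phi_i\phi_i^\top$ with eigenvalue at least $\alpha$. Then $p\le1+2d_\alpha$ and $\frac1n\sum_id_i^2\le2\alpha d_\alpha$. By (3) and Markov's inequality, $O(1+d_\alpha)$ features reach $\Phi_*+\tau$.

Likewise, the JL lemma shows that $O(\gamma^{-2}\log n)$ features separate data of margin $\gamma$ in the unit ball, so the margin bound is recovered up to $\log n$. For small $\varepsilon$ the earlier bounds can be smaller. Conversely, Theorem 3(c) gives data on which the rank, effective dimension and margin bounds are all $\Omega(n)$, while ours is $O(\log n)$.

## Optimality and Examples

For a separable labeling $y$, let $m(y)$ be the least number of Gaussian features that separate it with probability at least $1/2$. Let $L(y)$ be the least number of landmarks whose span contains a separator. Corollary 1(c) gives $L(y)\le Cm(y)$.

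**Theorem 3.**

*(a) Let $\varepsilon\le1/10$ and $n=\lfloor m/(4000\varepsilon^2\ln(1/\varepsilon))\rfloor\ge1$. There is a hinge-loss problem with $n$ examples in which $m$ features reach $\Phi_*$, but $\Phi_S\le(1+\varepsilon)\Phi_*$ requires $|S|>3n/4$.*

*(b) Fix any kernel and any inputs with $\kappa(x_i,x_i)>0$, and draw $y_i=\operatorname{sign}\langle g,\phi_i\rangle$. With probability at least $1-\delta$,*
$$m(y)\le C\big(L(y)\ln(2n)+\ln(1/\delta)\big).$$

*(c) For $n\ge8$, there are a kernel matrix with unit diagonal and $n-2$ labelings, each with maximum margin at most $1/n$ and $m(y)=O(\log n)$, with the following property. Any rule that picks at most $n/2$ landmarks without seeing the labels fails, for some labeling and with probability at least $1/3$, to span a separator.*

Part (b) holds on every point set. For typical labels under the kernel's own prior, $m(y)$ therefore determines the size of the sparsest separating expansion up to a logarithm.

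## Conclusions

For nonnegative convex losses, label-aware landmarks match Gaussian projection in training objective on every data set, at a nearly optimal cost of $O(1/\varepsilon^2)$ landmarks per feature. Theorem 1 is an existence result with a large constant. The algorithm covers the hinge loss and loses a further factor $\varepsilon^{-2}$ and logarithms, and we have not tested it empirically. We make no claim about non-Gaussian features such as random Fourier features.

## Supplement

We use the following known facts.

- **(F1)** A 1-Lipschitz function $f$ of a standard Gaussian vector has variance at most 1, and $\Pr(f\le\mathbb Ef-t)\le e^{-t^2/2}$ for $t\ge0$.
- **(F2)** (Gordon, 1988; see Bandeira et al., 2014.) Let $A$ be a nonempty closed subset of the unit sphere, with width $\omega(A)=\mathbb E\max_{u\in A}\langle g,u\rangle$. Then $\mathbb E\min_{\|a\|=1}\max_{u\in A}\langle Ga,u\rangle\ge\omega(A)-\sqrt m$. If $t>0$ and $\sqrt{m-1}\ge\omega(A)+t$, then $\ker G^\top$ meets $A$ with probability at most $e^{-t^2/2}$.
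- **(F3)** (Prékopa, 1973.) Marginals and convolutions of log-concave functions are log-concave.
- **(F4)** (Lovász and Vempala, 2007.) A real log-concave variable $Y$ of variance 1 has density at most 1, and $\Pr(Y\ge\mathbb EY)\ge1/e$. The density bound implies $\mathbb E|Y|\ge1/4$.
- **(F5)** (A special case of Lovász and Vempala, 2006.) Let $f$ be convex on $\mathbb R^d$, with $\|w\|^2/B\le f(w)\le B(1+\|w\|^2)$ for a known $B\ge2$. The density proportional to $e^{-f}$ can be sampled within total variation $\delta$ using $\operatorname{poly}(d,\log B,\log(1/\delta))$ operations and evaluations of $f$.

### Proof of Lemma 1

The set $W$ is nonempty, open and convex, and $0\notin W$. Hence the set $A$ of unit vectors $u$ with $\langle u,v\rangle\le0$ for all $v\in V$ is nonempty. The function
$$\xi(G)=\min_{\|a\|=1}\max_{u\in A}\langle Ga,u\rangle$$
is 1-Lipschitz, and it is nonpositive whenever the range of $G$ meets $W$. By (1) and (F1), $\mathbb E\xi\le\sqrt{2\ln2}<1.2$. Then (F2) gives $0\le\omega(A)\le\sqrt m+1.2$. Since $\operatorname{dist}(g,V)=(\max_{u\in A}\langle g,u\rangle)_+$, (F1) gives
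$$\mathbb E\operatorname{dist}^2(g,V)\le(\sqrt m+1.2)^2+1\le6m.\qquad\square$$

### Proof of Lemma 2

Let $\mu$ be the conditioned law, $p(z)=\Pr(g+z\in V)$ and $F=-\ln p$. By (F3), $F$ is convex. A change of variables gives
$$F(z)=F(0)+\tfrac12\|z\|^2-\ln\mathbb E_{v\sim\mu}e^{\langle v,z\rangle}.$$
Thus $\nabla F(0)=-c$ and $\nabla^2F(0)=I-\Sigma\succeq0$. Convexity and Jensen's inequality give
$$F(0)-\langle c,z\rangle\le F(z)\le F(0)-\langle c,z\rangle+\tfrac12\|z\|^2.\tag{4}$$
Conditioning on a cone does not change the law of $\|g\|$. Hence $\operatorname{tr}\Sigma+\|c\|^2$ equals the dimension, that is, $\operatorname{tr}(I-\Sigma)=\|c\|^2$.

Let $h$ be an independent standard Gaussian vector. We bound $\mathbb EF(h)$ from both sides. Write $h=v+u$, where $v$ is the nearest point of $\overline V$. Since $V+v\subseteq V$, we have $F(h)\le F(u)$. As $\mathbb E\|u\|^2=\Delta$, (4) yields
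$$\mathbb EF(h)\le F(0)+\|c\|\sqrt\Delta+\Delta/2 .$$

For the lower bound, a Gaussian shift and the scale invariance of $V$ give, for every $z$,
$$\mathbb E\big[p(h)e^{\langle z,h\rangle}\big]=e^{\|z\|^2/2}\Pr(g+h+z\in V)=e^{\|z\|^2/2}\,p(z/\sqrt2).$$
Take $z=-c/\sqrt2$. By (4), the right side is at most $p(0)e^{-\|c\|^2/4}$. By Jensen's inequality, the left side is at least $e^{-\mathbb EF(h)}$. Hence $\mathbb EF(h)\ge F(0)+\|c\|^2/4$.

The two bounds imply $\|c\|\le(2+\sqrt6)\sqrt\Delta$, and $(2+\sqrt6)^2<20$. $\square$

### Proof of Lemma 3

For $\zeta>0$, consider the open convex cone
$$V_\zeta=\{(v,\zeta t):t>0,\ v/t\in W\}\subset\mathbb R^{N+1}.$$
For fixed $(g,g_0)$, we have $\limsup_{\zeta\to0}\operatorname{dist}^2((g,g_0),V_\zeta)\le\operatorname{dist}^2(g,V)+g_0^2$. These squared distances are bounded by $\|g\|^2+g_0^2$. By Lemma 1 and the reverse Fatou lemma, we may fix $\zeta$ so that their expectation is at most $8m$.

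Let $(v,\zeta t)$ be a standard Gaussian vector conditioned on $V_\zeta$, with covariance $\Sigma$. Lemma 2 gives $\|\mathbb Ev\|^2\le k$, $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le k$. So the eigenvectors with eigenvalue below $1/2$ span a space $\widetilde U$ of dimension at most $2k$. Let $U$ be its projection onto the first $N$ coordinates. Put $\bar t=\mathbb Et$ and $w_0=\mathbb Ev/\bar t$, so that $\|w_0\|\le\sqrt k/\bar t$.

The variable $Y_i=\langle v,\phi_i\rangle-f_it$ is centered and log-concave. It is the inner product of $(v,\zeta t)$ with $(\phi_i,-f_i/\zeta)$, so
$$\operatorname{Var}Y_i\ge\tfrac12\operatorname{dist}^2\big((\phi_i,-f_i/\zeta),\widetilde U\big)\ge\tfrac12d_i^2 .$$
By (F4),
$$b_i:=\frac{\mathbb E(Y_i)_+}{\bar t}=\frac{\mathbb E|Y_i|}{2\bar t}\ge\frac{d_i}{12\bar t}\ge r_i .$$

Let $\mathbb E'$ denote expectation after reweighting by $t/\bar t$. The variable $X_i=Y_i/t=\langle v/t,\phi_i\rangle-f_i$ satisfies $\mathbb E'(X_i)_+=\mathbb E'(X_i)_-=b_i$. Subtract from $z\mapsto\ell_i(f_i+z)$ a supporting line at $0$. This leaves a convex $\psi\ge0$ with $\psi(0)=0$. By Jensen's inequality and monotonicity on each half-line,
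$$\mathbb E'\psi(X_i)=\mathbb E'\psi((X_i)_+)+\mathbb E'\psi(-(X_i)_-)\ge\psi(b_i)+\psi(-b_i)\ge\frac{\psi(r_i)+\psi(-r_i)}2 .$$
Restoring the line gives
$$\mathbb E'\ell_i(\langle v/t,\phi_i\rangle)\ge\tfrac12\big[\ell_i(f_i+r_i)+\ell_i(f_i-r_i)\big].$$
Averaging over $i$ and using $v/t\in W$ proves the inequality. It implies $\mathcal L(w_0)<\eta$, so $w_0\ne0$. $\square$

### Proof of Lemma 4

Take $w_0$ and $U$ from Lemma 3. Let $R=\min\{\|w_0\|,\sqrt{2\eta/\lambda}\}$, with $R=\|w_0\|$ if $\lambda=0$. We first find $\bar w$ with $\Phi(\bar w)\le\eta$ and $\|\bar w\|\le2R$.

If $\lambda=0$, take $\bar w=w_0$. If $\lambda>0$ and $\|w_*\|\le2R$, take $\bar w=w_*$. In the remaining case, $\|w_*\|\le\sqrt{2\eta/\lambda}$ forces $R=\|w_0\|$, and so $\|w_*-w_0\|>R$. Put $\beta=R^2/\|w_*-w_0\|^2$ and $\bar w=(1-\beta)w_0+\beta w_*$. Then $\|\bar w-w_0\|\le R$, and strong convexity gives
$$\Phi(\bar w)\le(1-\beta)\Big(\eta+\frac\lambda2R^2\Big)+\beta\eta-\frac\lambda2\beta(1-\beta)\|w_*-w_0\|^2=\eta .$$

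Now let $q=\varepsilon R/\|w_0\|\le\varepsilon$ and $w_1=(1-q)\bar w+qw_0$. Then $\|w_1\|\le\|\bar w\|+\varepsilon R\le3R$, and
$$\frac\lambda2\|w_1\|^2\le\frac\lambda2\|\bar w\|^2+\frac52\varepsilon\lambda R^2\le\frac\lambda2\|\bar w\|^2+5\varepsilon\eta .$$
If $|e|\le\rho d_i$, then $|e|/q\le r_i$. By convexity and nonnegativity,
$$\ell_i(\langle w_1,\phi_i\rangle+e)\le\ell_i(\langle\bar w,\phi_i\rangle)+q\big[\ell_i(f_i+r_i)+\ell_i(f_i-r_i)\big].$$
By Lemma 3, the average of the right side is at most $\mathcal L(\bar w)+2\varepsilon\eta$. Adding the two bounds gives (2). $\square$

### Proof of Lemma 5

If $N\le2D$, take a basis among the $\phi_i$. Otherwise, we first find $2D$ landmarks $S_1$ with
$$\operatorname{dist}(\phi_i,H_{S_1})\le2d_i\quad\text{for all }i.\tag{5}$$
For $\tau>0$, put $z_i=\phi_i/(d_i+\tau)$, so that $\operatorname{dist}(z_i,U)\le1$. Choose $S_1$ of size $2D$ to maximize the Gram determinant of its $z_i$.

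Suppose $r=\operatorname{dist}(z_j,H_{S_1})>0$. Let $M$ be the Gram matrix of the $z_i$ with $i\in S_1\cup\{j\}$, which has order $q=2D+1$. Each diagonal entry of $M^{-1}$ is a principal minor of order $2D$ divided by $\det M$. Maximality therefore gives $\operatorname{tr}M^{-1}\le q/r^2$.

By the Eckart–Young theorem, the $q-D$ smallest eigenvalues of $M$ sum to at most $q$. By Cauchy–Schwarz, $\operatorname{tr}M^{-1}\ge(q-D)^2/q$. Thus $r\le q/(q-D)<2$. Some set $S_1$ recurs along a sequence $\tau\to0$, and this set satisfies (5).

Starting from $S=S_1$, add any $i$ with $|\langle w-P_Sw,\phi_i\rangle|>\rho d_i$. Such an $i$ has $0<\operatorname{dist}(\phi_i,H_S)\le2d_i$. Adding it reduces $\|w-P_Sw\|^2$ by
$$\frac{\langle w-P_Sw,\phi_i\rangle^2}{\operatorname{dist}^2(\phi_i,H_S)}>\frac{\rho^2}4 .$$
The process stops after at most $4\|w\|^2/\rho^2$ additions. $\square$

### Proof of Corollary 1

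Part (a) is the case $\eta=\Phi_*$.

In (b), $m$ features reach $\eta$, so it remains to check that $\eta\ge\Phi_*$. This is clear if $\lambda=0$. Otherwise, $-\lambda w_*$ is a subgradient of $\mathcal L$ at $w_*$, which gives
$$\mathcal L(Gb/\sqrt m)+\frac\lambda2\|b\|^2\ge\Phi_*+\frac\lambda2\Big(\|w_*\|^2-\frac{\|G^\top w_*\|^2}m\Big).$$
The median of $\chi_m^2$ is less than $m$ (Chen and Rubin, 1986). So the right side is at least $\Phi_*$ with probability greater than $1/2$. This event intersects the event in the hypothesis, and hence $\eta>\Phi_*$.

In (c), let $\gamma$ be the maximum margin. Use the hinge loss with $\lambda=\varepsilon\gamma^2/n$ and $\eta=\lambda/(2\gamma^2)\ge\Phi_*$. Separability means that $m$ features reach $\eta$. Theorem 1 gives $w\in H_S$ with $\|w\|\le\sqrt{1+\varepsilon}/\gamma$ and every hinge loss at most $2n\eta=\varepsilon$. Its margin is at least $(1-2\varepsilon)\gamma$. Replace $\varepsilon$ by $\varepsilon/2$. $\square$

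### Proof of Theorem 2

We need a bound on the effect of one update.

**Lemma 6.** *Let $0<\theta\le1/12$, and let $Y$ be log-concave with $|\mathbb EY|\le\theta\sqrt{\operatorname{Var}Y}$. If $\psi\ge0$ is convex and $\psi(0)=1$, then $\mathbb Ee^{-\theta\psi(Y)}\le\exp(-\theta+30000\,\theta^2)$.*

*Proof.* The case $Y=0$ is trivial. After scaling and reflecting, we may assume that $\operatorname{Var}Y=1$ and $\psi(Y)\ge Z:=(1+bY)_+$ with $b\ge0$.

If $b\le120$, then $\mathbb EZ\ge1-120\theta$ and $\mathbb EZ^2\le241^2$. The claim follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

If $b>120$, then (F4) gives $\Pr(Y\ge0.1)\ge1/e-0.1-\theta\ge1/6$. On this event $Z\ge12$, so $\mathbb Ee^{-\theta Z}\le1-\frac16(1-e^{-12\theta})\le1-\theta$. $\square$

*The comparator.* Since $\Phi(w)\ge(1-\|w\|)_++\frac\lambda2\|w\|^2\ge\lambda/2$, we have $\lambda\le2\eta$. The point $c_1=0$ is a candidate output, so we may assume $\mathcal L(0)=1>(1+13\varepsilon)\eta$. Then Lemma 4 applies, with $R\le\sqrt{2/\lambda}$.

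Moreover $R>\varepsilon\lambda$, since otherwise $\mathcal L(0)\le\mathcal L(w_1)+3\varepsilon\lambda\le(1+13\varepsilon)\eta$. Hence some run has
$$\rho/(4\sqrt\Lambda)<\sigma\le\rho/(2\sqrt\Lambda).$$
Fix that run. Let $\tau=\min\{\sigma,\varepsilon\lambda\}$ and $\nu=\mathcal N(w_1,\sigma^2P_{U^\perp}+\tau^2P_U)$. Then
$$\mathrm{KL}(\nu\,\|\,\mu_1)\le\frac{\|w_1\|^2}{2\sigma^2}+2k\ln\frac\sigma\tau=O(m\Lambda/\varepsilon^2).$$

The hinge loss is 1-Lipschitz and $d_i\le\|\phi_i\|\le1$. So the expected loss of example $i$ under $\nu$ exceeds the corresponding maximum in (2) by at most $\sigma e^{-\rho^2/(2\sigma^2)}+\tau\le2\varepsilon\lambda$. Also $\mathbb E_\nu\langle w,u_t\rangle^2\le\|w_1\|^2+\sigma^2$, and $\lambda\sigma^2/2\le\varepsilon\eta$. At every step, therefore,
$$\sum_{i=0}^n\mathbb E_\nu\psi_i\le(1+8\varepsilon)\eta+4\varepsilon\lambda\le(1+16\varepsilon)\eta .\tag{6}$$

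*Progress.* Call $c_t$ *good* if $\Phi(c_t)\le(1+\varepsilon)(1+16\varepsilon)\eta$, a value that is at most $(1+33\varepsilon)\eta$. Call it *accurate* if
$$|\langle c_t-\mathbb E_{\mu_t}w,z\rangle|^2\le\theta^2\operatorname{Var}_{\mu_t}\langle w,z\rangle\quad\text{for all }z .$$
Let $J\le T$ be the number of consecutive initial steps at which $c_t$ is accurate but not good. The event $\{J\ge t\}$ is determined before the $t$-th index is drawn.

On this event, $\sum_i\psi_i(c_t)\ge\Phi(c_t)$ and (6) show that the conditional expectation of $\mathbb E_\nu Z_t$ is at most $1/(1+\varepsilon)\le1-\varepsilon/2$. Each $Z_t$ is a nonnegative convex function of one linear functional, and $Z_t(c_t)=1$. So Lemma 6 gives $\mathbb E_{\mu_t}e^{-\theta Z_t}\le e^{-\theta(1-\varepsilon/4)}$.

Multiplying these inequalities and applying the Gibbs variational inequality yields
$$\theta\Big(1-\frac\varepsilon4\Big)J\le-\ln\mathbb E_{\mu_1}e^{-\theta\sum_{t\le J}Z_t}\le\theta\sum_{t\le J}\mathbb E_\nu Z_t+\mathrm{KL}(\nu\,\|\,\mu_1).$$
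Taking expectations gives $\mathbb EJ\le4\,\mathrm{KL}(\nu\,\|\,\mu_1)/(\theta\varepsilon)=O(m\Lambda/\varepsilon^4)$. With a large enough constant in $T$, Markov's inequality gives $\Pr(J=T)\le0.05$. If $J<T$ and all estimates are accurate, then $c_{J+1}$ is good.

*Implementation.* The marginal of $\mu_t$ on $H_S$ has dimension at most $T$. With exact samples, the squared error of $c_t$ in the inverse covariance norm has mean at most $\theta^2/(100T)$. So all estimates of the run are accurate with probability at least $0.99$.

Because of the terms $\varepsilon\lambda$, the potential $\|w\|^2/(2\sigma^2)+\theta\sum_{s<t}Z_s$ satisfies (F5) with $B=\operatorname{poly}(T/(\lambda\varepsilon))$. We run the sampler with total variation errors summing to $0.01$. The overall failure probability is then below $0.1$.

An incremental Cholesky factorization maintains the coordinates of all $P_S\phi_i$ and evaluates all losses in $O(nT)$ operations per step. There are $O(\Lambda)$ runs, and each reads at most $T$ columns. $\square$

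### Proof of Theorem 3

**(a)** Take $K=I_n$, all labels $+1$, and $\lambda=1/(8\varepsilon n)$. The objective separates over coordinates, and each available coordinate has optimal value $w_i=8\varepsilon$. Hence $\Phi_S=1-4\varepsilon|S|/n$ and $\Phi_*=1-4\varepsilon$. Since $(1+\varepsilon)\Phi_*<1-3\varepsilon$, we need $|S|>3n/4$.

To see that $m$ features reach $\Phi_*$, let $h=G^\top\mathbf 1/\sqrt n$ and $a=5\varepsilon\sqrt n\,h/\|h\|^2$. The entries $z_i$ of $Ga$ have average exactly $5\varepsilon$. Given $h$, each is Gaussian with mean $5\varepsilon\le1/2$ and variance at most $\|a\|^2$.

With probability at least $3/4$, $\|h\|^2\ge m/10$, and then $\|a\|^2\le1/(16\ln(1/\varepsilon))$. In that case
$$\mathbb E\big[(z_i-1)_+\mid h\big]\le\|a\|e^{-1/(8\|a\|^2)}\le\varepsilon^2 .$$
Since $\mathcal L(Ga)=1-5\varepsilon+\frac1n\sum_i(z_i-1)_+$, Markov's inequality gives $\mathcal L(Ga)<1-4\varepsilon$ with probability at least $3/4-\varepsilon>1/2$.

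**(b)** A fixed set of $t$ landmarks separates at most $2n^t$ labelings (Cover, 1965). So at most $2n^{2t}$ labelings have $L(y)=t$. Let $p(y)$ be the probability of the labeling $y$. The labelings with $p(y)<\delta/(2(2n)^{2L(y)})$ have total probability at most $\sum_{t\ge1}\delta4^{-t}\le\delta$. For all others,
$$\ln(1/p(y))\le2L(y)\ln(2n)+\ln(2/\delta).$$

Let $A$ be the set of unit vectors in the cone generated by the $-y_i\phi_i$. If $g$ produces $y$, then $\max_{u\in A}\langle g,u\rangle\le0$. By (F1), $\omega(A)\le\sqrt{2\ln(1/p(y))}$. By (F2), if $\sqrt{m-1}\ge\omega(A)+1.2$, then $\ker G^\top$ misses $A$ with probability greater than $1/2$.

Since $y$ is separable, no nontrivial nonnegative combination of the $y_i\phi_i$ vanishes. When the kernel misses $A$, the same holds for the $y_iG^\top\phi_i$, and Gordan's alternative provides a separator. Therefore $m(y)\le(\omega(A)+1.2)^2+2$, which proves the claim.

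**(c)** Let $e',e_0,\dots,e_{n-2}$ be orthonormal. Put $\phi_i=(e_0+e_i)/\sqrt2$ for $i\le n-2$, and let the last two points be $e_0/n\pm\sqrt{1-n^{-2}}\,e'$. For $j\le n-2$, the $j$-th labeling is $-1$ at $j$ and $+1$ elsewhere. The last two points average to $e_0/n$, so the margin is at most $1/n$.

Apply (3) with $w=e_0-2e_j$ and $U=\operatorname{span}\{e',e_0,e_j\}$. The predictor $Ga$ agrees with $w$ at $\phi_j$ and at the last two points. At every other point, its value given $a$ is $\mathcal N(1/\sqrt2,\|a\|^2/2)$, and $\mathbb E\|a\|^2=5/(m-4)$. Markov's inequality and a union bound give $m(y)=O(\log n)$.

Every predictor in $H_S$ takes the same value at all non-landmarks among the first $n-2$ points. If $|S|\le n/2$, there are at least $n/2-2\ge2$ such points, and $H_S$ fails on labeling $j$ whenever $j$ is one of them. They form at least a third of the indices $j$, so some $j$ causes failure with probability at least $1/3$.

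Finally, $K$ has rank $n$ and, by interlacing, at least $n-2$ eigenvalues that are at least $1/2$. Hence $d_\alpha\ge(n-2)/2$ for all $\alpha\le1/(2n)$, a range that includes the squared margin. This justifies the comparison in the Remark. $\square$
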